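# ON THE EFFICIENCY OF PERMUTATION-INVARIANT ESTIMATORS OF THE MEAN OF LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

Let $X_n=\sum_{j\ge0}a_j\varepsilon_{n-j}$, where the $\varepsilon_n$ are iid with a finite fourth moment and the $a_j$ are regularly varying with index $-\beta$, $1/2<\beta<1$. Suppose that the filter is invertible, that $(2\beta-1)^{-1}$ is not an integer, and that the model is known up to a location parameter. The standard permutation-invariant estimators of location are all asymptotically equivalent to the sample mean. We ask whether any permutation-invariant estimator does better, and obtain the efficiency bound

$$E\operatorname{Var}(Z_1\mid A,\Gamma).$$

Here $Z_1$ is the limit of the sample mean, $A$ is the translation-invariant part of the first $\lfloor(2\beta-1)^{-1}\rfloor$ Hermite variables, and $\Gamma$ is a noisy observation of the normalized sum of the innovations. The bound can be approached for every innovation law. It is a local asymptotic minimax lower bound for all permutation-invariant estimators when the innovations are normal, and for all estimators based on central order statistics when the innovation density is smooth with finite Fisher information. Consequently, if the innovations have all moments, the sample mean is optimal among permutation-invariant estimators if and only if they are normal and $\beta>2/3$.

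*Key words and phrases.* Empirical process, local asymptotic minimaxity, long-range dependence, order statistics, sample mean.

## 1. Introduction.

Let $\{\varepsilon_n\}$ be iid with law $G$, mean 0, variance 1 and a finite fourth moment. Consider

$$X_n=\sum_{j\ge0}a_j\varepsilon_{n-j},\qquad a_0=1,\quad a_j=j^{-\beta}L(j)\ \ (j\ge1),\tag{1.1}$$

where $1/2<\beta<1$ and $L$ is slowly varying and eventually positive. Throughout, $(2\beta-1)^{-1}$ is not an integer. One observes $\mu+X_1,\dots,\mu+X_N$, and only $\mu$ is unknown. Call an estimator *symmetric* if it is a function of the order statistics. Call it *trimmed* if it uses only those with ranks in $[\alpha N,(1-\alpha)N]$ for some fixed $\alpha>0$. This paper determines how accurate such estimators can be. Section 2 states the efficiency bound and explains it heuristically, Section 3 compares it with the sample mean, and Section 4 contains the proofs.

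Beran (1991) found that M estimators of location for long-memory Gaussian sequences have the same asymptotic variance as the sample mean. This reflects the reduction principle of Dehling and Taqqu (1989). Ho and Hsing (1996) expanded the empirical process of (1.1) and deduced the same equivalence for quantiles and trimmed means without normality. Ho and Hsing (1997), Koul and Surgailis (1997) and Wu (2003) developed the expansion further; see also Giraitis, Koul and Surgailis (2012).

Estimators that use the time order can do better. Adenstedt (1974) and Samarov and Taqqu (1988) study the best linear estimator, and Hallin, Taniguchi, Serroukh and Choy (1999) prove local asymptotic normality for regression with long-memory errors. It is therefore natural to suspect that the sample mean is the best one can do once the time order is discarded. Expansions of particular statistics cannot decide this, and we know of no earlier efficiency bound for the problem.

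The suspicion turns out to be correct in one case only. For an invertible filter and innovations with all moments, the sample mean is optimal among symmetric estimators exactly when $G$ is normal and the Hurst index $H=3/2-\beta$ is below $5/6$. This is a long-memory counterpart of the characterization of the normal law by Kagan, Linnik and Rao (1965), with a restriction on the memory that has no analogue for independent data.

The lower bounds require total variation approximations, because a symmetric estimator need not be a continuous function of the empirical process. The closest earlier comparisons of this kind are those of de Bernardini, Gallesco and Popov (2018) for occupation measures of Markov chains, and of Han and Niles-Weed (2024) for shuffled independent observations. Neither allows long memory. For normal innovations we use a resampling argument that covers the whole sample, extremes included. For other innovations we use an entropy inequality, which covers trimmed estimators. We do not prove the lower bound for untrimmed estimators with nonnormal innovations.

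## 2. Main results.

Let $F$ be the distribution function of $X_n$, and put

$$p=\lfloor(2\beta-1)^{-1}\rfloor,\qquad d_N=N^{1/2-\beta}L(N),\qquad D_N=\operatorname{diag}(d_N,\dots,d_N^p).$$

Let $e_{n,0}=1$ and

$$e_{n,r}=\sum_{1\le j_1<\dots<j_r}\prod_{s=1}^ra_{j_s}\varepsilon_{n-j_s},\qquad \theta_N=\Big(\frac1N\sum_{n=1}^Ne_{n,r}\Big)_{1\le r\le p}.$$

The coordinates of $\theta_N$ are the coefficients in the Ho–Hsing expansion, up to terms of order $N^{-1/2}$. It is known that $D_N^{-1}\theta_N\to_dZ=(Z_1,\dots,Z_p)$, where

$$Z_r=\int_{u_1<\dots<u_r}\int_0^1\prod_{j=1}^rk_s(u_j)\,ds\;dB(u_1)\cdots dB(u_r),\qquad k_s(u)=(s-u)_+^{-\beta}.$$

Here $B$ is the two-sided Brownian limit of the partial sums of the innovations, with $B(0)=0$. Translations act on $\mathbb R^p$ by

$$(\tau_tz)_r=\sum_{k=0}^rz_{r-k}\frac{t^k}{k!},\qquad z_0=1.$$

We have $\tau_s\tau_t=\tau_{s+t}$ and $\tau_{td_N}D_N=D_N\tau_t$. The invariant part of $Z$ is

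$$A=\tau_{-Z_1}Z=\big(0,\ Z_2-\tfrac12Z_1^2,\ Z_3-Z_1Z_2+\tfrac13Z_1^3,\ \dots\big).$$

Let $\mathcal K$ consist of the functions $K$ with $K'\in C_c^\infty(\mathbb R)$. Let $\mathcal K_0$ be the subspace on which $EK^{(r)}(X_0)=0$ for $1\le r\le p$. For $K\in\mathcal K_0$, the sum $N^{-1/2}\sum_{n\le N}(K(X_n)-EK(X_0))$ has a limit $W(K)$ that is jointly Gaussian with $B$ (Lemma 4.2). Define

$$\rho=\sup_{K\in\mathcal K_0}\operatorname{Corr}\big(W(K),B(1)\big),\qquad \Gamma=\rho B(1)+\sqrt{1-\rho^2}\,\xi,$$

where $0/0=0$ and $\xi$ is standard normal and independent of $B$. The efficiency bound is

$$\mathcal R=E\operatorname{Var}(Z_1\mid A,\Gamma).\tag{2.1}$$

Estimators $T=\{T_N\}$ are compared by their local asymptotic minimax risk,

$$\operatorname{risk}(T)=\lim_{c\to\infty}\liminf_{N\to\infty}\ \sup_{|t|\le c}E_{\mu=td_N}\big[(T_N/d_N-t)^2\wedge c\big].$$

If $T_N$ is translation equivariant and $(T_N-\mu)/d_N\to_dS$, then $\operatorname{risk}(T)=ES^2$. Thus the sample mean has risk $EZ_1^2$.

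The lower bounds use the following conditions.

**(I)** $\inf_{|z|<1}|\sum_ja_jz^j|>0$.

**(S)** $G$ has $p+3$ bounded continuous derivatives, and its density $g$ has Fisher information $\mathcal I=\int g'^2/g<\infty$.

**THEOREM 2.1.** *For every $\delta>0$ there is a translation equivariant trimmed estimator with $\operatorname{risk}(T)\le\mathcal R+\delta$.*

**THEOREM 2.2.** *Assume* (I) *and let $G$ be normal. Then $\rho=0$, and every symmetric estimator satisfies*

$$\operatorname{risk}(T)\ge\mathcal R=E\operatorname{Var}(Z_1\mid A).$$

**THEOREM 2.3.** *Assume* (I) *and* (S). *Then every trimmed estimator satisfies $\operatorname{risk}(T)\ge\mathcal R$.*

REMARK 2.1. Condition (I) holds for causal, invertible fractional ARIMA processes with $0<d<1/2$. The differentiability in (S) is of the order assumed by Ho and Hsing (1996). Theorem 2.1 needs neither condition.

REMARK 2.2. The estimators in Theorem 2.1 use $G$ and $\{a_j\}$; adaptation is not considered here. The lower bounds hold all the more when these are unknown.

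Here is a heuristic account of (2.1). For $\theta\in\mathbb R^p$ write

$$F_\theta=F+\sum_{r=1}^p(-1)^r\theta_rF^{(r)}.$$

When $\mu=td_N$, the empirical distribution function is approximately $F_{D_N\tau_tZ}$ plus Gaussian noise of order $N^{-1/2}$. Since $d_N^p\gg N^{-1/2}\gg d_N^{p+1}$, it reveals $\tau_tZ$, that is, the pair $(Z_1+t,A)$, and no further Hermite variable. It also reveals the part of the noise that is transverse to $F',\dots,F^{(p)}$.

The sample mean reports only $Z_1+t$. The other two ingredients are ancillary, but they need not be independent of $Z_1$. In particular, the noise can be correlated with $B(1)$, an effect seen for polynomial forms by Bai and Taqqu (2013). The best estimator subtracts the conditional mean of $Z_1$. The main work is to show that the order statistics contain no further usable information.

## 3. The efficiency of the sample mean.

The first application settles when the sample mean can be improved. No smoothness of $G$ is required.

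**THEOREM 3.1.** *Assume* (I) *and let $G$ have moments of all orders. The sample mean minimizes $\operatorname{risk}(T)$ over symmetric estimators if and only if $G$ is normal and $\beta>2/3$.*

For normal $G$ and $\beta<2/3$, the improvement comes from the sample skewness. The third central sample moment $m_3$ satisfies $m_3/(6d_N^3)\to_dA_3$, and the proof shows that $EZ_1A_3<0$. Adding a small positive multiple of $m_3/d_N^2$ to the sample mean therefore lowers its risk.

For nonnormal $G$ the gain can be large. Put $\mathsf b=\int_0^\infty(x+x^2)^{-\beta}dx$.

**THEOREM 3.2.** *If $\beta>3/4$, then*

$$\frac{\mathcal R}{EZ_1^2}=1-\rho^2q_\beta,\qquad q_\beta=\frac{3-2\beta}{(1-\beta)(2-\beta)^2\,\mathsf b}.\tag{3.1}$$

*Under* (S), *$\rho^2\le1-1/\mathcal I$. For the fractional ARIMA$(0,d,0)$ process with a fixed $G$ satisfying* (S) *for $p=1$,*

$$\mathcal R/EZ_1^2\to1/\mathcal I\qquad\text{as }d\downarrow0.$$

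The limit $1/\mathcal I$ is the efficiency of the sample mean for independent data. A fixed M estimator loses its advantage over the mean as soon as $d>0$, but the advantage of the best trimmed estimator is continuous at $d=0$.

## 4. Proofs.

Below, $C$ is a constant that may change from line to line, $d_{TV}$ is total variation distance, and $U_n=X_n-\varepsilon_n$. We have

$$Nd_N^{2p}\to\infty,\qquad Nd_N^{2p+2}\to0,\tag{4.1}$$

both at polynomial rates. Let $\lambda_k=\sum_{j\ge1}|a_ja_{j+k}|=O(k^{1-2\beta}L(k)^2)$. Since $|Ee_{n,r}e_{n+k,r}|\le\lambda_k^r$, deterministic weights satisfy

$$\Big\|\sum_{n\le N}w_ne_{n,r}\Big\|_2\le CNd_N^r\max_n|w_n|,\qquad 0\le r\le p.\tag{4.2}$$

The support of $U_0$ is all of $\mathbb R$. Indeed, $G$ charges both half-lines, $a_j\to0$ and $\sum|a_j|=\infty$, so a long initial segment of the series can be steered near any point, while the rest is small by Chebyshev's inequality. Under (S), the density $f=F'$ is therefore positive.

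The first two lemmas give the form of the Ho–Hsing expansion that we need. Put $\|K\|=\max_{1\le r\le p+1}\sup|K^{(r)}|$ and

$$R_n(K)=K(U_n)-\sum_{r=0}^pEK^{(r)}(U_0)\,e_{n,r}.$$

**LEMMA 4.1.** *For bounded $K_1,K_2\in C^{p+1}$ and $k\ge0$,*

$$|ER_n(K_1)R_{n+k}(K_2)|\le\|K_1\|\|K_2\|\gamma_k,\qquad \gamma_k=C\big(\lambda_k^{p+1}+\sup_{j>k}a_j^2\big),$$

*and $\sum\gamma_k<\infty$. The constant depends only on $p$, $E\varepsilon_0^4$ and an upper bound for $\sum a_j^2$.*

PROOF. Let $R_S$ be the Hoeffding component of $R_n(K)$ in the variables $\xi_j=a_j\varepsilon_{n-j}$, $j\in S$. Let $\Delta_S=\prod_{j\in S}(1-E_j)$, where $E_j$ integrates out $\xi_j$. With independent copies $\xi_j'$ and $r=|S|\le p+1$,

$$\Delta_SK(U_n)=E'\int K^{(r)}\Big(\sum_{j\notin S}\xi_j+\sum_{j\in S}t_j\Big)\prod_{j\in S}dt_j,$$

where $t_j$ runs from $\xi_j'$ to $\xi_j$. For $r=p+1$ this gives

$$\sum_{S'\supseteq S}\|R_{S'}\|_2^2=\|\Delta_SK(U_n)\|_2^2\le C\|K\|^2\prod_Sa_j^2.$$

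For $1\le r\le p$, integrate out the variables outside $S$ and subtract $EK^{(r)}(U_0)\prod_S\xi_j$. The mean value theorem and the fourth moment give

$$\|R_S\|_2\le C\|K\|\prod_S|a_j|\sum_S|a_j|.\tag{4.3}$$

At lag $k$, component $S$ is correlated only with component $S+k$. By Cauchy–Schwarz, the sets with $|S|>p$ contribute at most $C\lambda_k^{p+1}$, after division by $\|K_1\|\|K_2\|$. By (4.3), the others contribute at most $C\sup_{j>k}a_j^2$. Summability follows from $(p+1)(2\beta-1)>1$. □

Call $K$ *admissible* if $K\in\mathcal K$ or if, under (S), it is a linear combination of such functions and indicators of half-lines. Put $\bar K(y)=EK(y+\varepsilon_0)$ and $\kappa_r(K)=E\bar K^{(r)}(U_0)$. Thus $\kappa_r(K)=EK^{(r)}(X_0)$ on $\mathcal K$, and $\kappa_r(1_{(-\infty,y]})=(-1)^rF^{(r)}(y)$. Define

$$\zeta_n(K)=K(X_n)-\sum_{r=0}^p\kappa_r(K)e_{n,r}=[K(X_n)-\bar K(U_n)]+R_n(\bar K).$$

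The bracket is a martingale difference. Hence, for admissible $K_n$,

$$\Big\|\sum_{n\le N}\zeta_n(K_n)\Big\|_2^2\le CN\max_n\big(EK_n(X_0)^2+\|\bar K_n\|^2\big).\tag{4.4}$$

**LEMMA 4.2.** *Jointly with $D_N^{-1}\theta_N\to_dZ$, the sums $N^{-1/2}\sum_{n\le N}\zeta_n(K)$, $K$ admissible, converge in finite-dimensional distributions to variables $W(K)$ that are jointly Gaussian with $B$. Second moments converge, and for $s<t$,*

$$\operatorname{Cov}\big(W(K),B(t)-B(s)\big)=\chi(K)\,|(s,t)\cap(0,1)|,\qquad \chi(K)=\sum_{j\ge0}E\zeta_0(K)\varepsilon_{-j}.$$

PROOF. Define $\zeta_n^M$ and $R_n^M$ by replacing $a_j$ with 0 for $j>M$. The martingale parts of $\zeta_n-\zeta_n^M$ tend to 0 in $L^2$ as $M\to\infty$. By the proof of Lemma 4.1, the covariances of $R_n-R_n^M$ are dominated by $C\gamma_k$, and each tends to 0. Therefore

$$\lim_M\sup_NN^{-1}\Big\|\sum_{n\le N}(\zeta_n-\zeta_n^M)\Big\|_2^2=0.$$

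The coordinates of $D_N^{-1}\theta_N$ are off-diagonal multilinear forms whose rescaled kernels converge in $L^2$ to those of $Z$. They are thus approximable in $L^2$ by fixed polynomials in finitely many normalized block sums of the $\varepsilon_n$ [Surgailis (1983); Avram and Taqqu (1987)]. Apply the central limit theorem for $M$-dependent vectors to these block sums and the $\zeta_n^M$, and let $M\to\infty$. By (4.3), the terms of $\chi(K)$ are $O(a_j^2)$ uniformly in $M$. □

Let $\mathcal W$ be the closed span of $\{W(K):K\in\mathcal K_0\}$. If $\rho>0$, we may take $\Gamma$ to be $\rho^{-1}$ times the projection of $B(1)$ on $\mathcal W$. By Lemma 4.2, the part of $\mathcal W$ orthogonal to $\Gamma$ is independent of $(B,\Gamma)$. If $\rho=0$, all of $\mathcal W$ is independent of $B$.

The functionals $\kappa_1,\dots,\kappa_p$ are linearly independent on $\mathcal K$, as Fourier transformation shows. Fix $K_1,\dots,K_p\in\mathcal K$ with $\kappa_s(K_r)=\delta_{rs}$ for $1\le r,s\le p$.

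PROOF OF THEOREM 2.1. All estimators below are equivariant, so take $\mu=0$. Choose a nondecreasing $K_*\in\mathcal K$ with $\kappa_0(K_*)=0$ and $\kappa_1(K_*)=1$. Let $\hat\mu$ be the midpoint of the zero set of $m\mapsto\sum K_*(X_n-m)$. By (4.4), Taylor's formula and monotonicity, $\hat\mu=\theta_{N,1}+o_P(d_N)$.

For $K\in\mathcal K$, expand $K(X_n-\hat\mu)$ to order $p$ in $\hat\mu$ and apply (4.4) to each derivative. By (4.1),

$$\frac1N\sum_nK(X_n-\hat\mu)-\kappa_0(K)=\sum_{r=1}^p\kappa_r(K)(\tau_{-\hat\mu}\theta_N)_r+\frac1N\sum_n\zeta_n(K)+o_P(N^{-1/2}).$$

Let $\hat A_r$ be the left side for $K_r$, divided by $d_N^r$. Let $\hat W$ be $\sqrt N$ times the left side for some $K\in\mathcal K_0$. For bounded continuous $\phi$, the estimator $T_N=\hat\mu-d_N\phi(\hat A,\hat W)$ satisfies

$$T_N/d_N\to_dZ_1-\phi(A,W(K)).$$

Approximate $E(Z_1\mid A,\Gamma)$ in $L^2$ by $\phi(A,\Gamma)$, and then $\Gamma$ by $W(K)$. If $\rho=0$, let $\phi$ depend on $A$ alone. This gives risk at most $\mathcal R+\delta$.

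Finally, the functions used are constant on each side of a compact interval. Winsorizing a sufficiently small fixed proportion of the sample therefore changes $T_N$ only with vanishing probability, and makes it trimmed. □

The next two lemmas serve both lower bounds. Fix $0<c\le c'$, put $\Lambda(x)=x^2\wedge c$, and let $\eta$ be uniform on $[-c',c']$ and independent of everything else. Let $\mathcal B$ be the least value of $E\Lambda(\psi-\eta)$ over randomized estimators $\psi$ based on $(\tau_\eta Z,\Gamma)$.

**LEMMA 4.3.** *Suppose that, for all $c\le c'$ and with $\mu=\eta d_N$,*

$$\liminf_NE\Lambda(T_N/d_N-\eta)\ge\mathcal B.\tag{4.5}$$

*Then $\operatorname{risk}(T)\ge\mathcal R$.*

PROOF. Clearly $\operatorname{risk}(T)\ge\mathcal B$. Observing $\tau_\eta Z$ is the same as observing $(Z_1+\eta,A)$, and estimating $\eta$ is then the same as estimating $Z_1$. The laws of $(Z,\Gamma,Z_1+\eta)$ and $(Z,\Gamma,\eta)$ differ by at most $E|Z_1|/c'$. Letting $c'\to\infty$ gives

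$$\operatorname{risk}(T)\ge E\inf_bE[(Z_1-b)^2\wedge c\mid A,\Gamma].$$

As $c\to\infty$, the infimum increases to the conditional variance, because approximate minimizers stay bounded. □

The following fact is standard in the stratification method of Davydov, Lifshits and Smorodina (1998).

**LEMMA 4.4.** *Let $P_j,P:\mathbb R^k\to\mathbb R^p$ be polynomial maps of bounded degree, with $P_j\to P$ coefficientwise. Suppose $P'$ has rank $p$ somewhere, and let $u$ have a density. Then $P(u)$ has a density and $d_{TV}(P_j(u),P(u))\to0$.*

PROOF. Some minor of $P'$ is a nonzero polynomial, hence nonzero almost everywhere. Append the other $k-p$ coordinates to each map. Approximate the density of $u$ in $L^1$ by a finite sum of continuous functions, each supported in a small ball on which the augmented maps are diffeomorphisms for large $j$. The change of variables formula gives the result. □

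In our applications the $r$th component of $P$ has degree $r$. It then suffices to check the rank for the leading homogeneous parts, since their minors are the leading parts of the minors of $P'$.

PROOF OF THEOREM 2.2. For $K\in\mathcal K_0$, Gaussian integration by parts gives $EK(X_0)\varepsilon_{-j}=a_j\kappa_1(K)=0$. Hence $\rho=0$.

By (I), the spectral density is bounded below. We may thus write $X_n=X_n'+\sigma\xi_n$, where $\sigma>0$, the $\xi_n$ are iid standard normal, and $X'$ is an independent stationary Gaussian sequence. Rescale the data and $L$ so that $X_n'$ has variance 1. Its covariances are asymptotic to $\mathsf b\,k^{1-2\beta}L(k)^2$.

Let $H_r$ be the Hermite polynomials, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $x\in\mathbb R^N$ put

$$h(x)=\Big(\frac1{r!N}\sum_nH_r(x_n)\Big)_{1\le r\le p},\qquad S(x,y)=\sum_n1(x_n\le y)-N\Phi_{h(x)}(y),$$

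where $\Phi_\theta$ is defined like $F_\theta$. The addition formula for $H_r$ gives $h(x+t\mathbf 1)=\tau_th(x)$.

*Step 1: low-frequency coordinates.* Let $w_1,w_2,\dots$ be the polynomials obtained by orthonormalizing $1,s,s^2,\dots$ in the inner product

$$\langle v,w\rangle=\mathsf b\int_0^1\!\!\int_0^1v(s)w(s')|s-s'|^{1-2\beta}ds\,ds'.$$

The variables $\vartheta_i=\int\big(\int_0^1w_i(s)k_s(u)\,ds\big)dB(u)$ are iid standard normal. The vector $Z$ is a function of them, as one sees by replacing $k_s$ in its kernels by local averages in $s$.

Fix $k$. The vector $\big((Nd_N)^{-1}\sum_nw_i(n/N)X_n'\big)_{i\le k}$ has covariance tending to the identity. Let $\vartheta^N$ be its standardization. Regression gives

$$X'=X^0+\sum_{i\le k}\vartheta_i^Nv_i,$$

with $X^0$ independent of $\vartheta^N$. By regular variation, $v_{i,n}/d_N-V_i(n/N)\to0$ uniformly in $n$, where

$$V_i(s)=\mathsf b\int_0^1w_i(s')|s-s'|^{1-2\beta}ds'.$$

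Put $Z^N=D_N^{-1}h(X')$. We claim that

$$\lim_{k\to\infty}\lim_{N\to\infty}E\,d_{TV}\big(\mathcal L(Z^N\mid X^0),\mathcal L(Z)\big)=0.\tag{4.6}$$

Given $X^0$, the vector $Z^N$ is a polynomial in $\vartheta^N$. By the addition formula, its coefficients are polynomials in $\vartheta^N$ and in normalized weighted sums of $H_r(X_n')$, $r\le p$. These converge jointly to the corresponding Wiener–Itô integrals, by the noncentral limit theorem of Dobrushin and Major (1979) and Taqqu (1979); continuous weights are approximated by step functions using the analogue of (4.2). The limiting polynomial expresses $Z$ in terms of $\vartheta_1,\dots,\vartheta_k$, given $(\vartheta_i)_{i>k}$.

Its $r$th leading part is $\int_0^1(\sum u_iV_i)^r/r!$. At $u=(1,0,\dots,0)$ the derivative has entries $\langle V_1^{r-1},w_i\rangle/(r-1)!$. Now $V_1$ is proportional to $s^{2-2\beta}+(1-s)^{2-2\beta}$, so its powers are linearly independent. The rank is therefore $p$ for large $k$.

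By Lemma 4.4, the inner limit in (4.6) equals $E\,d_{TV}(\mathcal L(Z\mid\vartheta_i,i>k),\mathcal L(Z))$. For large $k$, these conditional laws have densities, which form a reverse martingale in $L^1$. The zero–one law now gives (4.6).

*Step 2: stability of the remainder.* Let $v$ be deterministic with $\max|v_n|=O(d_N)$, and let $|y|\le\log N$. Let $\zeta_n'(y)$ be the part of $1(X_n'\le y)$ of Hermite order greater than $p$. The addition formula and Taylor's formula give

$$S(X'+v,y)-S(X',y)=\sum_n[\zeta_n'(y-v_n)-\zeta_n'(y)]+\sum_{r=0}^p\sum_nc_{n,r}H_r(X_n'),$$

with deterministic $|c_{n,r}|\le Cd_N^{p+1-r}(1+|y|)^p\varphi(y)$. The $(p+1)$st powers of the covariances of $X'$ are summable. Hence

$$E\big(S(X'+v,y)-S(X',y)\big)^2\le CN\varphi(y)\big(d_N+Nd_N^{2p+2}\big),\tag{4.7}$$

and, for $0<z-y\le d_N\log N$,

$$E\big(S(X',z)-S(X',y)\big)^2\le CN\varphi(y)(z-y).\tag{4.8}$$

Write $\|S\|_*^2=\int_{|y|\le\log N}S(y)^2/(N\varphi(y))\,dy$. By (4.1) and (4.7), $\|S(X'+v)-S(X')\|_*\to0$ in probability.

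*Step 3: resampling.* The observations are $x+\sigma\xi$, where $x=X'+\eta d_N\mathbf 1$. Draw $(\tilde\vartheta,\tilde\eta)$ as a conditionally independent copy of $(\vartheta^N,\eta)$ given $(X^0,h(x))$. Put

$$\tilde x=X^0+\sum\tilde\vartheta_iv_i+\tilde\eta d_N\mathbf 1,\qquad X''=X^0+\sum\vartheta_i''v_i,$$

where $\vartheta''$ is a new independent standard normal vector. Then $h(\tilde x)=h(x)$, $X''=_dX'$, and $(\tilde x,X'')=_d(x,X'')$.

We have $x=X''+\sum u_iv_i+\eta d_N\mathbf 1$ with $u=\vartheta^N-\vartheta''$. Given $X''$, the law of $u$ is $N(-\vartheta'',I)$. The joint law is thus contiguous to the one in which $u$ is standard normal and independent of $X''$. By Step 2,

$$\|S(x)-S(X'')\|_*\to0,\qquad\|S(\tilde x)-S(X'')\|_*\to0\quad\text{in probability}.\tag{4.9}$$

Let $x_{(j)}$ and $\tilde x_{(j)}$ denote the ordered coordinates. Then

$$\sum_j(\tilde x_{(j)}-x_{(j)})_+^2=2\iint_{y<z}\Big(\sum_n1(x_n\le y)-\sum_n1(\tilde x_n\le z)\Big)_+dy\,dz.$$

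With probability tending to 1, the integrand vanishes unless $|y|,|z|\le\log N$ and $z-y\le d_N\log N$. On this region, again with probability tending to 1,

$$N\big(\Phi_{h(x)}(z)-\Phi_{h(x)}(y)\big)\ge3m,\qquad m=N\varphi(y)(z-y)/12,$$

because $h(x)=O_P(d_N)$. The integrand is then at most

$$\big(S(x,y)-S(X'',y)-m\big)_++\big(S(X'',y)-S(X'',z)-m\big)_++\big(S(X'',z)-S(\tilde x,z)-m\big)_+.$$

Integrate the first term in $z$ and the third in $y$. Since $\varphi(y)$ and $\varphi(z)$ are comparable, the results are bounded by multiples of the squared norms in (4.9). For the middle term, use $(a-m)_+\le a^2/(4m)$ and (4.8); its integral is $O_P(d_N\log^2N)$. Interchanging $x$ and $\tilde x$, we conclude that

$$\sum_j(\tilde x_{(j)}-x_{(j)})^2\to0\quad\text{in probability}.$$

*Step 4: conclusion.* The law of the order statistics of $x+\sigma\xi$ depends only on the ordered vector $x$. Also $d_{TV}(x+\sigma\xi,x'+\sigma\xi)\le|x-x'|/\sigma$ for fixed $x,x'$. Replacing $T_N(x+\sigma\xi)$ by $T_N(\tilde x+\sigma\xi)$ therefore changes $E\Lambda(T_N/d_N-\eta)$ by $o(1)$.

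The new estimator is a randomized function of $X^0$ and $D_N^{-1}h(x)=\tau_\eta Z^N$. By (4.6), we may replace $Z^N$ by a copy of $Z$ independent of $X^0$, at a cost that vanishes as $N\to\infty$ and then $k\to\infty$. This proves (4.5). □

For nonnormal $G$ there need not be a white noise component $\sigma\xi$. Its role is taken by an entropy inequality. Logarithmic Sobolev inequalities on the simplex were used for a different purpose by Döring and Stannat (2009).

**LEMMA 4.5.** *Let $\nu$ be the law of $n$ uniform order statistics $t_1\le\dots\le t_n$, and let $Q$ have a $C^1$ density $q$ relative to $\nu$. Then the relative entropy satisfies*

$$\operatorname{KL}(Q\mid\nu)\le\frac1nE_Q\int_0^1\Big(\sum_{i:t_i>u}\partial_i\log q\Big)^2du.$$

PROOF. Under the uniform law on the sphere $S^{2n+1}\subset\mathbb C^{n+1}$, the vector with coordinates $t_i=\sum_{j\le i}|z_j|^2$ has law $\nu$. The spherical gradients satisfy $\nabla t_i\cdot\nabla t_j=4(t_i\wedge t_j-t_it_j)$. On $S^m$, one has $\operatorname{Ent}(\phi^2)\le(2/m)E|\nabla\phi|^2$ [Mueller and Weissler (1982)]. Apply this to $\phi=\sqrt{q+\delta}$, let $\delta\downarrow0$, and drop the negative square arising from $t_it_j$. □

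Until the end of the proof of Theorem 2.3, assume (I) and (S). Fix $t$, take $\mu=td_N$, and let $F_N$ be the empirical distribution function of the observations. Write $\zeta_n(y)=\zeta_n(1_{(-\infty,y]})$. For deterministic $m_n=O(d_N)$, apply (4.4) to $\zeta_n(y-m_n)-\zeta_n(y)$, expand $F^{(r)}(y-m_n)$ to order $p-r$, and use (4.2). This gives, in $L^2$,

$$\sum_n1(X_n+m_n\le y)=NF_{\theta(m)}(y)+\sum_n\zeta_n(y)+o(\sqrt N),\tag{4.10}$$

where

$$\theta(m)_r=\frac1N\sum_n\sum_{k=0}^re_{n,r-k}\frac{m_n^k}{k!}.$$

For $m_n\equiv\mu$ we have $\theta(m)=\tau_\mu\theta_N$.

Choose $x_1,\dots,x_p$ for which $(F^{(r)}(x_j))_{r,j}$ is nonsingular. Define $\hat\theta$ by $F_{\hat\theta}(x_j)=F_N(x_j)$, and put $\hat f=F_{\hat\theta}'$. By (4.10),

$$\|\hat\theta-\tau_\mu\theta_N\|_2=O(N^{-1/2}).\tag{4.11}$$

Let $J$ be a compact interval containing the $x_j$. Let $\Pi=\{y_0<\dots<y_l\}$ be a partition of $J$ that includes them and has mesh $h$. Put $\mathbf C_N=(NF_N(y))_{y\in\Pi}$.

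Let $\mathsf K_N(\mathbf C_N)$ be the law of the restriction $F_N|_J$ obtained by filling each cell with the prescribed number of independent points, drawn with density proportional to $\hat f$. Use $f$ instead if $\hat f\ge f/2$ fails on $J$. This kernel does not depend on $t$.

**LEMMA 4.6.** *With $C$ independent of $\Pi$, and uniform for bounded $t$,*

$$\limsup_NE\,d_{TV}\big(\mathcal L(F_N|_J\mid\mathbf C_N),\mathsf K_N(\mathbf C_N)\big)\le C\sqrt h.$$

PROOF. Write $X_n^\mu=\mu+X_n$, $\ell=-g'/g$ and $\sum b_jz^j=1/\sum a_jz^j$. By (I), the Toeplitz matrices $(b_{k-n})_{1\le n\le k\le N}$ have bounded operator norms. Given $(\varepsilon_k)_{k\le0}$, the observations have a $C^1$ density $q_N$, with

$$s_n:=-\partial_n\log q_N=\sum_{k=n}^Nb_{k-n}\ell(\varepsilon_k).$$

Introduce the signed measures

$$\nu_0=\sum_n\delta_{X_n^\mu}-N\hat f\,dx,\qquad \nu_1=\sum_ns_n\delta_{X_n^\mu}+N\hat f'\,dx.$$

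We first show that, for intervals $I\subset J$,

$$E\nu_0(I)^2+E\nu_1(I)^2\le CN|I|.\tag{4.12}$$

The sum $\sum_k\ell(\varepsilon_k)\sum_{n<k}b_{k-n}1_I(X_n^\mu)$ is a martingale. By the operator norm bound, its second moment is at most $CN|I|$.

The remaining sums, $\sum1_I(X_n^\mu)$ and $\sum1_I(X_n^\mu)\ell(\varepsilon_n)$, have compensators

$$\int_I\sum_ng(z-\mu-U_n)\,dz\qquad\text{and}\qquad-\int_I\sum_ng'(z-\mu-U_n)\,dz.$$

Their martingale parts have second moments at most $CN|I|$, since $U_n$ has a bounded density and $\mathcal I<\infty$. Finally, Lemma 4.1, Taylor's formula in $\mu$ and (4.11) give

$$\sup_z\Big\|\sum_ng^{(k)}(z-\mu-U_n)-N\hat f^{(k)}(z)\Big\|_2\le C\sqrt N,\qquad k=0,1.$$

This proves (4.12).

Let $n_i$ be the number of observations in $I_i=(y_{i-1},y_i]$, and let $\pi_i=\int_{I_i}\hat f$. Let $\Omega_N$ be the event that $|\hat\theta|\le\delta_0$ and $n_i\ge N\pi_i/2$ for all $i$. Here $\delta_0$ is small enough to ensure $\hat f\ge f/2$ on $J$. This event is determined by $\mathbf C_N$, and its probability tends to 1.

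Let $\mathcal G$ be generated by $\mathbf C_N$, $(\varepsilon_k)_{k\le0}$, the ranks, and the observations outside $J$. On $\Omega_N$, given $\mathcal G$, the order statistics in $J$ have a density relative to $\mathsf K_N$ proportional to $q_N/\prod\hat f$. Transform each cell to $[0,1]$ by an affine function of $F_{\hat\theta}$. Apply Lemma 4.5 in each cell and use the tensorization of entropy. The relative entropy is at most

$$\sum_i\frac{\pi_i}{n_i}E\Big[\int_{I_i}M(x,y_i)^2\hat f(x)\,dx\ \Big|\ \mathcal G\Big],$$

where

$$M(x,y)=\sum_{n:\,x<X_n^\mu\le y}\frac{s_n+(\hat f'/\hat f)(X_n^\mu)}{\hat f(X_n^\mu)}=\int_{(x,y]}\frac{d\nu_1}{\hat f}+\int_{(x,y]}\frac{\hat f'}{\hat f^2}\,d\nu_0.$$

In the last equality the two deterministic integrals cancel. On $\Omega_N$, the two integrands and their derivatives are uniformly bounded. Integration by parts and (4.12) give $E[M(x,y)^2;\Omega_N]\le CN(y-x)$.

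The expected relative entropy on $\Omega_N$ is thus at most $C\sum|I_i|^2\le Ch$. Pinsker's inequality and convexity complete the proof. □

Add to $\mathbf C_N$ an independent uniform vector on $[0,1)^{l+1}$, and call the result $\tilde{\mathbf C}_N$. Introduce affine coordinates $\Upsilon_N=(\hat Z,\hat W)$ by

$$\tilde{\mathbf C}_N=\big(NF_{D_N\hat Z}(y)+\sqrt N\hat W(y)\big)_{y\in\Pi},\qquad \hat W(x_j)=0,$$

omitting the $p$ vanishing coordinates of $\hat W$. By (4.10) and Lemma 4.2,

$$\Upsilon_N\to_d(\tau_tZ,W^\Pi).$$

Each coordinate of $W^\Pi$ is $W(K)$ for a combination $K$ of indicators with $\kappa_1(K)=\dots=\kappa_p(K)=0$. Mollify $K$ and correct it by small multiples of $K_1,\dots,K_p$. Then (4.4) shows that $W(K)\in\mathcal W$.

**LEMMA 4.7.** *$\Upsilon_N\to(\tau_tZ,W^\Pi)$ in total variation.*

PROOF. It suffices to prove that

$$d_{TV}(\Upsilon_N+z_N,\Upsilon_N)\to0\qquad\text{for every deterministic }z_N\to0.\tag{4.13}$$

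Indeed, (4.13) implies that adding independent noise with a smooth density supported in a ball of radius $\delta$ changes the law of $\Upsilon_N$ by an amount that vanishes as $N\to\infty$ and then $\delta\to0$. The same holds for the weak limit, by lower semicontinuity. For fixed $\delta$, the smoothed laws converge in total variation by Scheffé's theorem. We prove (4.13) for the two groups of coordinates separately.

*Shifts of $\tilde{\mathbf C}_N$ of size $o(\sqrt N)$.* Take a slightly larger interval and new interpolation points outside $\Pi$. Let $\Pi'$ be a partition of this interval, disjoint from $\Pi$, whose mesh $h'$ is so small that each cell contains at most one point of $\Pi$.

Under the kernel belonging to $\Pi'$, the coordinates of $\mathbf C_N$ are constants plus independent binomial variables. With probability tending to 1, their variances are of order $N$. By unimodality, a shift of size $o(\sqrt N)$ changes the conditional law of $\tilde{\mathbf C}_N$ by $o(1)$. Lemma 4.6 bounds the error of this approximation by $C\sqrt{h'}$. Let $h'\to0$.

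*Shifts of $\hat Z$.* Let $u$ be independent and uniform on the ball of radius $\delta$ in $\mathbb R^p$. For $1\le n\le N$, add to $\varepsilon_n$ the quantity

$$N^{-1/2}\sum_{k=1}^pu_k\frac{(n/N)^{k-1+\beta}}{\int_0^1(1-s)^{-\beta}s^{k-1+\beta}ds}.$$

Since $\int(\sqrt{g(x-a)}-\sqrt{g(x)})^2dx\le\mathcal Ia^2/4$, this changes the law of the sample by at most $C\delta$. The observations become $X_n+m_n$, where, by regular variation,

$$m_n/d_N=t+\sum_ku_k\big((n/N)^k+o(1)\big)$$

uniformly in $n$. By (4.10), the new count vector is

$$\Big(NF_{D_N\Psi_N(u)}(y)+\sum_n\zeta_n(y)\Big)_{y\in\Pi}+o_P(\sqrt N),\qquad \Psi_N(u)=D_N^{-1}\theta(m).\tag{4.14}$$

The map $\Psi_N$ is a random polynomial whose coefficients are tight by (4.2). Its $r$th leading part is deterministic and converges to $\int_0^1(\sum u_ks^k)^rds/r!$. The derivative of this limit at $(1,0,\dots,0)$ has entries $1/((r-1)!(r+k))$, and is nonsingular by Cauchy's determinant formula. Lemma 4.4 and compactness give, for $z_N\to0$,

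$$d_{TV}\big(\Psi_N(u)+z_N,\Psi_N(u)\mid\{\varepsilon_n\}\big)\to0\quad\text{in probability}.\tag{4.15}$$

Choose $r_N\to\infty$ with $r_N=o(\sqrt N)$ so that the error in (4.14) is $o_P(r_N)$. Add independent uniform noise on $[0,r_N]^{l+1}$. By the first part, this changes the law of $\tilde{\mathbf C}_N$ by $o(1)$. After the noise is added, the error in (4.14) and the unit jitter can be dropped at a further cost $o(1)$. By (4.15), the resulting law is asymptotically unchanged by shifting $\hat Z$ by $z_N$. The upper limit in (4.13) is therefore at most $C\delta$, and $\delta$ is arbitrary. □

PROOF OF THEOREM 2.3. Choose $J$ large enough that, with probability tending to 1, the estimator is a function of $F_N|_J$. Replace $F_N|_J$ by a draw from $\mathsf K_N(\mathbf C_N)$. By Lemma 4.6, this changes $E\Lambda(T_N/d_N-\eta)$ by at most $cC\sqrt h+o(1)$.

The new estimator is a randomized function of $\Upsilon_N$, which determines $\mathbf C_N$. Apply Lemma 4.7 for each $t$, and dominated convergence. The lower limit of its Bayes risk is at least the least risk based on $(\tau_\eta Z,W^\Pi)$. That risk is at least $\mathcal B$, because the coordinates of $W^\Pi$ lie in $\mathcal W$. Letting $h\to0$ proves (4.5). □

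PROOF OF THEOREM 3.1. First let $G$ be normal. By Theorems 2.1 and 2.2, the sample mean is optimal exactly when $E(Z_1\mid A)=0$.

If $\beta>2/3$, then $p\le2$. Replacing $B$ by $-B$ preserves $A$ and changes the sign of $Z_1$, so the conditional mean vanishes.

If $\beta<2/3$, then $p\ge3$. Put $V(s)=\mathsf b\int_0^1|s-s'|^{1-2\beta}ds'$. The product formula for Wiener–Itô integrals gives $EZ_1^2=\int_0^1V$ and $EZ_1^2Z_2=\int_0^1V^2$. Since $EZ_1Z_3=0$ and $V$ is not constant,

$$EZ_1A_3=\Big(\int_0^1V\Big)^2-\int_0^1V^2<0.$$

Thus the sample mean is not optimal.

For general $G$, we have $\operatorname{Cov}(Z_1,B(1))=1/((1-\beta)(2-\beta))>0$. Hence $\rho>0$ implies $\mathcal R<EZ_1^2$. By Theorem 2.1, it remains to show that $\rho=0$ forces $G$ to be normal.

If $\rho=0$, then $\chi$ vanishes on $\mathcal K_0$, so it is a linear combination of $\kappa_1,\dots,\kappa_p$ on $\mathcal K$. By truncation, (4.3) and dominated convergence, this identity extends to $K(x)=e^{itx}$. Let $\psi$ and $\phi$ be the characteristic functions of $G$ and $F$, and put $m(t)=\psi'(t)/\psi(t)+t$. For small $t$,

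$$\chi(K)=i\phi(t)\Big(t-\sum_{j\ge0}m(a_jt)\Big),\qquad \kappa_r(K)=(it)^r\phi(t).$$

So $\sum_jm(a_jt)$ is a polynomial near 0. The function $m$ is smooth there, and $m(0)=m'(0)=0$. Termwise differentiation gives

$$m^{(k)}(0)\sum_ja_j^k=0\qquad\text{for }k>p.$$

The sum $\sum_ja_j^k$ is nonzero for all large $k$. This is clear for even $k$. For odd $k$, cancel pairs $a,-a$. Some terms remain because $a_j$ is eventually positive, and those of largest modulus share a sign and dominate.

Thus all cumulants of $G$ of high order vanish. Its moment series is that of the exponential of a polynomial, which is entire, and so $\psi$ equals this function. By the theorem of Marcinkiewicz (1939), a characteristic function of this form is normal. □

PROOF OF THEOREM 3.2. For $p=1$ the vector $A$ is trivial and $(Z_1,\Gamma)$ is Gaussian. Formula (3.1) follows from the value of $\operatorname{Cov}(Z_1,B(1))$ above and $EZ_1^2=\mathsf b/((1-\beta)(3-2\beta))$.

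Under (S), integration by parts gives $EK(X_0)\ell(\varepsilon_{-j})=a_j\kappa_1(K)=0$ for $K\in\mathcal K_0$. In computing $\chi(K)$ we may therefore replace $\varepsilon_n$ by $\varepsilon_n-\ell(\varepsilon_n)/\mathcal I$, whose variance is $1-1/\mathcal I$. Cauchy–Schwarz gives $\rho^2\le1-1/\mathcal I$.

For the fractional ARIMA$(0,d,0)$ process, $\beta=1-d$ and $a_j\le Cd\,j^{d-1}$ for $j\ge1$. As $d\downarrow0$, we have $q_\beta\to1$, $U_0\to0$ in $L^2$, and $\sum_k\gamma_k\to0$ in Lemma 4.1.

Take $K\in\mathcal K$ with $EK'(\varepsilon_0)=0$. Subtracting a vanishing multiple of a fixed element of $\mathcal K$ produces $K_d\in\mathcal K_0$. The martingale part of $\zeta_n(K_d)$ tends in $L^2$ to $K(\varepsilon_n)-EK(\varepsilon_0)$, and the other part is negligible. Hence

$$\liminf_{d\downarrow0}\rho\ge\operatorname{Corr}\big(K(\varepsilon_0),\varepsilon_0\big).$$

Such functions $K$ are dense in the orthogonal complement of $\ell$ in $L^2(G)$. The supremum of the right side is therefore $\sqrt{1-1/\mathcal I}$. Together with the upper bound and (3.1), this proves the limit. □
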